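# The statistical price of implicit calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Simchowitz and Hardt showed that empirical risk minimization is calibrated within groups when its excess risk is small. They also showed that no learner of linear scores does better on a well-specified planar problem. We ask how well empirical risk minimization can calibrate when the distribution is arbitrary and the hypothesis class may be designed freely.

We prove that, for **every** hypothesis class, minimizing the empirical square loss requires $\Omega(\epsilon^{-4}\log d)$ samples to guarantee calibration gap $\epsilon$ for $d$ group attributes, once $d$ exceeds a fixed polynomial in $1/\epsilon$. Algorithms that target calibration directly need only $\widetilde O(\epsilon^{-3}+\epsilon^{-2}\log d)$ samples. We also construct a class that attains the lower bound up to a constant factor whenever $\log d\ge 1/\epsilon$ and $\log^* d\le \epsilon^{-2}$. In this range, the best calibration gap that unconstrained learning can guarantee is $\Theta((\log d/n)^{1/4})$, roughly the square root of what explicit methods achieve.

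## 1 Introduction

A practitioner who wants a risk score to be calibrated within groups has two options. One is to audit the score and correct it group by group. The other is *unconstrained learning*: fix a class of scores, minimize the average loss on the sample, and obtain calibration as a by-product.

Liu, Simchowitz and Hardt (2019) gave two arguments that the second option is statistically sound. First, the calibration gap of a score is at most a constant times the square root of its excess risk over the Bayes score. Second, on a family of linear problems in the plane, every learner of linear scores has gap $\Omega(n^{-1/2})$, and the empirical risk minimizer (ERM) attains this rate. Their experiments also found the ERM to be nearly calibrated for many attributes at once.

Both arguments concern classes that contain or approximate the Bayes score. Calibration itself needs no such assumption, since multicalibration algorithms achieve it under every distribution (Hébert-Johnson et al., 2018). One might therefore hope that a well-designed class lets the ERM match those algorithms.

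We show how far this hope can be realized. A suitable class does make the ERM calibrated under every distribution, but no class lets it match the sample complexity of explicit methods. The reason is that a class rich enough to respond to many attributes must contain many patterns. To stay calibrated as the signal weakens, it must also contain faint copies of those patterns. The ERM then uses the faint copies to fit noise.

### 1.1 Our results

Let $X$ denote the features and $Y\in\{0,1\}$ the outcome. Let $A_1,\dots,A_d$ be binary group attributes that can be computed from $X$. The *calibration gap* of a score $f$ is

$$
\mathbf{cal}_f(A)=\mathbb E\,\bigl|f(X)-\mathbb E[Y\mid f(X),A]\bigr|,
\qquad
\mathbf{cal}_f=\max_{i\le d}\mathbf{cal}_f(A_i).
$$

We use the square loss throughout. Our main result is a lower bound against all hypothesis classes.

**Theorem 1.1 (Informal).** *For $d\ge\epsilon^{-9}$, there are $d$ attributes with the following property. If the ERM over some class, trained on $n$ samples, has $\mathbf{cal}\le\epsilon$ with probability $2/3$ under every distribution, then $n=\Omega(\epsilon^{-4}\log d)$.*

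The class may be nonconvex, arbitrarily large, and tailored to $n$, $\epsilon$ and the attributes. Ties may be broken by an oracle that knows the distribution. A bound of $\Omega(\epsilon^{-4})$ already holds for $d\ge\epsilon^{-2}$.

Our second result shows that the exponent $4$ is correct when there are many attributes.

**Theorem 1.2 (Informal).** *For any $d$ attributes, there is a class over which the ERM has $\mathbf{cal}\le\epsilon$ with probability $2/3$ under every distribution, given*

$$
O\bigl(\epsilon^{-4}\log d+\epsilon^{-5}+\epsilon^{-2}\log d\,\log^*d\bigr)
$$

*samples. Here $\log^*$ is the iterated logarithm.*

The resulting sample complexities compare as follows.

| Number of attributes | Explicit calibration | ERM over the best class |
|---|---|---|
| $\epsilon^{-2}\le d\le \mathrm{poly}(1/\epsilon)$ | $\widetilde O(\epsilon^{-3})$ | $\Omega(\epsilon^{-4})$ and $O(\epsilon^{-5})$ |
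| $\log d\ge 1/\epsilon$ and $\log^*d\le\epsilon^{-2}$ | $O(\epsilon^{-2}\log d\,\log\frac1\epsilon)$ | $\Theta(\epsilon^{-4}\log d)$ |

### 1.2 Related work

After Liu et al. (2019), the closest work is that of Błasiok et al. (2024), who ask whether loss minimization over a fixed class can give multicalibration without realizability. They prove that it does for neural networks of all but a few sizes. The exceptional sizes depend on the distribution and can be avoided by penalizing size. Their results concern population risk and leave sample complexity aside. Theorem 1.2 needs neither exceptions nor a penalty, and Theorem 1.1 limits every answer to their question that minimizes empirical square loss over a fixed class.

Błasiok et al. (2023) relate calibration to the gain available from post-processing. Jin et al. (2025) obtain multicalibration from tree ensembles under a saturation assumption on the distribution. Hansen et al. (2024) study empirically when the ERM is already multicalibrated.

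For unrestricted algorithms and polynomially many groups, Collina et al. (2026) show that the sample complexity of multicalibration is $\widetilde\Theta(\epsilon^{-3})$. This improves a lower bound of $\Omega(\epsilon^{-5/2})$ by Gibbs and Tibshirani (2025). Noarov and Roth (2026) attain the optimal rate with deterministic scores. Okoroafor (2026) studies algorithms that use an ERM oracle as a subroutine, and Shabat et al. (2020) study uniform convergence of the calibration error over a given class. To our knowledge, no earlier lower bound separates the ERM over all classes from unrestricted algorithms.

Our proof describes least squares through an offset process, as do Chatterjee (2014) and Liang et al. (2015). Kur and Rakhlin (2021) bound the error of the ERM from below in terms of the complexity of a given convex class. Here the class is arbitrary, and its complexity must be deduced from calibration alone.

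## 2 Formal setup and results

We take $\mathcal X=\{0,1\}^d$ with $d\ge2$ and attributes $A_i(x)=x_i$. Our upper bounds transfer to any other feature space by mapping each individual to their vector of attributes.

A score is a function $f:\mathcal X\to[0,1]$. Its risk is $\mathcal L(f)=\mathbb E(f(X)-Y)^2$, and $\mathcal L_n(f)$ is the corresponding average over $n$ i.i.d. examples.

**Definition 1.** Let $n_{\rm erm}(d,\epsilon)$ be the least $n$ for which some nonempty closed class $\mathcal F$ of scores has the following property. Under every distribution, with probability at least $2/3$, all minimizers of $\mathcal L_n$ over $\mathcal F$ satisfy $\mathbf{cal}_f\le\epsilon$.

All proofs are in the appendices.

### 2.1 Lower bound for every hypothesis class

For a finite set $S$, write $\langle r\rangle_S=|S|^{-1}\sum_{x\in S}r(x)$. The attributes enter the lower bound through a single property.

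**Definition 2.** A set $S\subseteq\mathcal X$ is *$\epsilon$-resolved* if every $r:S\to\mathbb R$ satisfies

$$
\max_{i\le d}\bigl|\langle r\,(2A_i-1)\rangle_S\bigr|\ \ge\ 16\epsilon\,\langle|r|\rangle_S .
$$

In words, any residual of constant size on $S$ is detected by some attribute.

**Theorem 2.1 (Lower bound for the ERM).** *There are universal constants $c,\epsilon_0>0$ such that the following holds. Let $\epsilon\le\epsilon_0$, let $S$ be $\epsilon$-resolved, and let $n\le c|S|/\epsilon^2$. For every class $\mathcal F$, there is a distribution on $S\times\{0,1\}$ under which, with probability greater than $1/3$, every $f\in\mathcal F$ with*

$$
\mathcal L_n(f)\le\inf_{\mathcal F}\mathcal L_n+\epsilon^2
$$

*has $\mathbf{cal}_f>\epsilon$.*

For comparison, the ERM over all functions on $S$ has expected excess risk $O(|S|/n)$. Theorem 2.3 of Liu et al. therefore gives gap $\epsilon$ from $O(|S|/\epsilon^2)$ samples. On a resolved set, then, no choice of class improves on their bound by more than a constant factor.

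Resolved sets can be large.

**Lemma 2.2.** *For sufficiently small $\epsilon$, there is an $\epsilon$-resolved set of size $\Omega(\min\{d,\epsilon^{-2}\})$. If $d\ge\epsilon^{-9}$, there is one of size $\Omega(\epsilon^{-2}\log d)$.*

**Corollary 2.3.** *For sufficiently small $\epsilon$, we have $n_{\rm erm}(d,\epsilon)=\Omega(\min\{d\epsilon^{-2},\epsilon^{-4}\})$. If $d\ge\epsilon^{-9}$, then $n_{\rm erm}(d,\epsilon)=\Omega(\epsilon^{-4}\log d)$.*

### 2.2 A class that attains the lower bound

The bound of Liu et al. measures excess risk from the Bayes risk, so it includes the approximation error of the class. The next theorem removes that term.

**Theorem 2.4 (Calibration without approximation error).** *For every $d\ge2$ and $\epsilon\in(0,1)$, there is a finite class $\mathcal F$ with the following properties.*

*(a) Under every distribution, every $f\in\mathcal F$ satisfies*

$$
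\mathbf{cal}_f\le\sqrt{\mathcal L(f)-\min_{\mathcal F}\mathcal L+\epsilon^2/4}.
$$

*(b) Suppose $n\ge C(\epsilon^{-4}\log d+\epsilon^{-5}+\epsilon^{-2}\log d\,\log^*d)$, where $C$ is universal. Then, under every distribution, with probability at least $2/3$, every ERM over $\mathcal F$ has $\mathbf{cal}_f\le\epsilon$.*

**Corollary 2.5.** *If $\epsilon$ is sufficiently small, $\log d\ge1/\epsilon$ and $\log^*d\le\epsilon^{-2}$, then*

$$
n_{\rm erm}(d,\epsilon)=\Theta(\epsilon^{-4}\log d).
$$

Liu et al. also consider the sufficiency gap $\mathbb E|\mathbb E[Y\mid f]-\mathbb E[Y\mid f,A]|$. It is at most twice the calibration gap, so Theorem 2.4 controls it too. Theorem 2.1 has no analogue for sufficiency, because any injective score is sufficient for every attribute computed from $X$.

### 2.3 Comparison with explicit calibration

The following benchmark is not new. It follows the method of Noarov and Roth (2026), and we include a short proof to state its dependence on $d$ precisely.

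**Proposition 2.6.** *There is an algorithm that uses $O((\epsilon^{-3}+\epsilon^{-2}\log d)\log(2/\epsilon))$ samples and, under every distribution, returns a deterministic score with $\mathbf{cal}_f\le\epsilon$ with probability at least $2/3$.*

In the range of Corollary 2.5, the best unconstrained learner therefore needs $\Omega(\epsilon^{-2}/\log(1/\epsilon))$ times as many samples as explicit calibration.

**Conclusion.** Unconstrained learning can guarantee group calibration without any modeling assumption. With many attributes, however, it is polynomially less efficient than explicit calibration, whatever class is used.

Three limitations remain. Our lower bound concerns the square loss and deterministic scores, and it covers norm constraints but not additive penalties. For polynomially many attributes, the exponent lies between $4$ and $5$, and we do not determine it. Finally, the class in Theorem 2.4 comes from a probabilistic argument, and we give no efficient way to optimize over it.

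## A Proof of the lower bound

### A.1 Proof strategy and notation

We assume that the ERM is calibrated under every distribution and derive a contradiction in three steps.

1. On pure noise, a calibrated score is nearly constant. Hence no member of the class fits noise well, even after a few points are discarded.
2. On a resolved set, the class fits every sign pattern at large amplitude. Calibration lets us shrink the amplitude gradually, down to the noise level, while discarding few points.
3. Taking the pattern to be the signs of the noise contradicts the first step.

We center labels and scores by setting $y=2Y-1$ and $\mathcal H=\{2f-1:f\in\mathcal F\}$, and we put $\gamma=2\epsilon$. For $T\subseteq\mathcal X$, define the *gain*

$$
G_T(h)=\frac1n\sum_{i:X_i\in T}\bigl(2y_ih(X_i)-h(X_i)^2\bigr).
$$

Then $\mathcal L_n(f)=(1-G_{\mathcal X}(h))/4$ for $h=2f-1$. Call $\hat h\in\mathcal H$ *good* if $G_{\mathcal X}(\hat h)\ge\sup_{\mathcal H}G_{\mathcal X}-\gamma^2$ and the corresponding score has $\mathbf{cal}\le\epsilon$. A good $\hat h$ satisfies

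$$
\bigl|\mathbb E[(y-\hat h)\,\phi(\hat h,A_i)]\bigr|\le\gamma
\quad\text{for all } i \text{ and all } |\phi|\le1, \tag{1}
$$

where the expectation is over a fresh example.

Suppose that the conclusion of Theorem 2.1 fails. Then:

> $(\star)$ Under every distribution supported on the resolved set, a good $\hat h$ exists with probability at least $2/3$.

**Lemma A.1.** *We have $\gamma\sqrt n\ge1/18$.*

*Proof.* Consider distributions on a single point $x$. By $(\star)$ and (1), every number in $[-1,1]$ is within $\gamma$ of $h(x)$ for some $h\in\mathcal H$. The gain equals $\bar y^2-(h(x)-\bar y)^2$, where $\bar y$ is the sample mean. So a good $\hat h$ has $(\hat h(x)-\bar y)^2\le2\gamma^2$.

For fair labels we also have $|\hat h(x)|\le\gamma$. Hence $|\bar y|\le3\gamma$ with probability at least $2/3$. At most $3\gamma n+1$ values of $\bar y$ lie in this range, and each has probability at most $\min\{1/2,n^{-1/2}\}$. Thus $2/3\le1/2+3\gamma\sqrt n$. ∎

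Let $\Lambda\ge22$ be a large universal constant, to be chosen last. Below, $C$ denotes universal constants that do not depend on $\Lambda$. Set

$$
c=\frac1{4\Lambda^2},\qquad
\epsilon_0=\frac1{\Lambda^2},\qquad
N=\lceil\Lambda^2\gamma^2n\rceil,\qquad
\sigma=\sqrt{N/n},\qquad
\beta=\frac{11}\Lambda .
$$

Lemma A.1 gives

$$
\gamma\le\sigma/\Lambda,\qquad \sigma\le3/\Lambda,\qquad N^{-1/2}\le18/\Lambda. \tag{2}
$$

By the assumed bound on $n$, the resolved set has a subset $S_*$ of size $N$. This subset is also resolved, as one sees by extending $r$ by zero. From now on, $S$ denotes an arbitrary nonempty subset of $S_*$.

For $g\in\{\pm1\}^{S_*}$ and $\delta\in[0,1]$, let $\mathcal D(S,\delta g)$ be the distribution with $X$ uniform on $S$ and $\mathbb E[y\mid X]=\delta g(X)$. We couple it with pure noise as follows. Draw $X_i$ and a fair sign $y_i^0$. Then set $y_i=g(X_i)$ with probability $\delta$, and $y_i=y_i^0$ otherwise. Define

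$$
w(x)=\frac{|S|}n\,\#\{i:X_i=x\},\qquad
z(x)=\frac{|S|}n\sum_{i:X_i=x}y_i .
$$

Define $z^0$ and $G^0_T$ in the same way from the labels $y_i^0$, and put $\zeta=z-z^0-\delta g$. Write $\|r\|=\langle r^2\rangle_S^{1/2}$, and set $z^2/w=0$ where $w=0$.

For $T\subseteq S$ and any $h$,

$$
G_T(h)=\langle 1_T(2zh-wh^2)\rangle_S
=G_T^0(h)+2\langle 1_T(\delta g+\zeta)h\rangle_S. \tag{3}
$$

Since $2zh-wh^2\le z^2/w$, Cauchy–Schwarz also gives

$$
G_T(h)\le\sqrt{|T|/|S|}\ \|z^2/w\|. \tag{4}
$$

**Lemma A.2.** *At each $x\in S$, we have $\mathbb Ew=1$ and*

$$
\mathbb E(w-1)^2\le\sigma^2,\quad
\mathbb E(z^0)^2\le\sigma^2,\quad
\mathbb E\zeta^2\le2\delta\sigma^2,\quad
\mathbb E(z^2/w)^2\le C(\delta^4+\sigma^4).
$$

*Proof.* The variables $w$, $z^0$ and $z-z^0$ have means $1$, $0$ and $\delta g$. Each is $|S|/n$ times a sum of $n$ independent terms. These terms have second moments $1/|S|$, $1/|S|$ and $2\delta/|S|$ respectively, which gives the first three bounds.

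Given that $x$ appears $k\ge1$ times, its label sum has fourth moment at most $C(k^4\delta^4+k^2)$. Hence $\mathbb E[(z^2/w)^2\mid w]\le C(w^2\delta^4+\sigma^4)$. Finally, $\mathbb Ew^2\le2$. ∎

### A.2 The class cannot fit noise

Fix $a\ge1$. Let $Z(S)$ be the supremum of $G_T^0(h)$ over all $T\subseteq S$ with $|T|\ge(1-\beta)|S|$ and all $h\in\mathcal H\cup\{0\}$ with $|h|\le a\sigma$ on $T$. Note that $Z(S)\ge0$.

**Lemma A.3.** *When $X$ is uniform on $S$, we have $\mathbb EZ(S)\le Ca^2\Lambda^{-1/3}\sigma^2$.*

*Proof.* Fix $T$, and let $Z_T$ be the supremum over $h$ alone. Let $Z_T'$ be the same supremum for $n$ examples drawn from $\mathcal D(T,0)$. Changing one example changes either variable by at most $6a\sigma/n$. By McDiarmid's inequality, both are sub-Gaussian about their means, with variance proxy $9a^2\sigma^2/n=9a^2\sigma^4/N$.

*Sampling from $T$.* In this step, averages and norms are over $T$. By $(\star)$, Lemma A.2 and Markov's inequality, with probability at least $1/3$ a good $\hat h$ exists, $\|z\|\le C\sigma$, and $\|z^2/w\|\le C\sigma^2$.

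Taking $\phi=\mathrm{sign}(\hat h)$ in (1) gives $\langle|\hat h|\rangle_T\le\gamma$. The points with $|\hat h|\le\sigma$ therefore contribute at most $2\|z\|\sqrt{\sigma\gamma}$ to the gain. The remaining points form a fraction at most $\gamma/\sigma$ of $T$, and (4) bounds their contribution. So, with probability at least $1/3$,

$$
Z_T'\le C\sigma^2\sqrt{\gamma/\sigma}+\gamma^2 .
$$

By concentration and (2), $\mathbb EZ_T'\le Ca\Lambda^{-1/2}\sigma^2$.

*Sampling from $S$.* Take a sample from $\mathcal D(S,0)$ and replace each example outside $T$ by a fresh one from $\mathcal D(T,0)$. The result is a sample from $\mathcal D(T,0)$. Let $h$ nearly attain $Z_T$ on the original sample. Each fresh example contributes at least $-a^2\sigma^2/n$ to the gain of $h$ in expectation, and at most $\beta n$ examples are replaced on average. Hence

$$
\mathbb EZ_T\le\mathbb EZ_T'+\beta a^2\sigma^2.
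$$

*Maximizing over $T$.* There are at most $(3/\beta)^{\beta N}$ choices of $T$. The sub-Gaussian maximal inequality gives

$$
\mathbb EZ(S)\le\max_T\mathbb EZ_T+Ca\sigma^2\sqrt{\beta\log(3/\beta)} .
$$

Substituting $\beta=11/\Lambda$ completes the proof. ∎

### A.3 Shrinking a pattern

Fix $g\in\{\pm1\}^{S_*}$. A *fit at scale $\delta$ with quality $\omega$* is a pair $(S,h)$, with $h\in\mathcal H$, such that

$$
|h|\le3\delta\ \text{ on }S
\qquad\text{and}\qquad
\langle2\delta gh-h^2\rangle_S\ge\omega\delta^2 .
$$

We use the scales $\delta_j=\frac\sigma2(1+j/16)^4$ for $j\ge0$. Writing $\kappa_j=1-\delta_{j-1}/\delta_j$, we have

$$
\kappa_j\le\frac4{16+j}\le\frac14,\qquad
\sqrt{\sigma/\delta_j}\le\frac C{j^2},\qquad
\sum_{j\ge1}\frac\gamma{\delta_j}\le\frac2\Lambda\cdot\frac{16}3\le\beta. \tag{5}
$$

Let $J$ be the largest index with $\delta_J\le1$. Then $\delta_J>3/4$.

**Lemma A.4.** *There is a fit $(S_*,h)$ at scale $\delta_J$ with quality $1/2$.*

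*Proof.* Let $h$ be good for some sample from $\mathcal D(S_*,\delta_Jg)$, and put $r=\delta_Jg-h$. By (1) and Definition 2, $\langle|r|\rangle_{S_*}\le1/8$. Since $|r|\le2$, we get $\langle r^2\rangle_{S_*}\le1/4$. Therefore

$$
\langle2\delta_Jgh-h^2\rangle_{S_*}=\delta_J^2-\langle r^2\rangle_{S_*}\ge\delta_J^2/2.
$$

Also $|h|\le1\le3\delta_J$. ∎

The next lemma is the main step. Part (a) is useful far above the noise level, and part (b) is useful near it.

**Lemma A.5.** *There are universal constants $C_1,C_2$ such that the following holds. Let $1\le j\le J$, and let $(S,h)$ be a fit at scale $\delta_j$ with quality $\omega\in(0,1]$. Suppose that $\omega'>0$ and that either*

*(a) $\omega'=\omega-C_1/j^2$, or*

*(b) $2\delta_j\le a\sigma$ and $\omega'=\frac49\omega-C_2a^2\Lambda^{-1/3}$.*

*Then there is a fit $(T,\hat h)$ at scale $\delta_{j-1}$ with quality $\omega'$, where $T\subseteq S$ and $|T|\ge(1-\gamma/\delta_j)|S|$.*

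*Proof.* Write $\delta=\delta_j\ge\sigma/2$ and $\kappa=\kappa_j$. Draw the coupled sample from $\mathcal D(S,\delta g)$.

*Choosing a sample.* The gain $G_S(h)$ has mean at least $\omega\delta^2$ and variance at most $81\delta^2/n$. By Lemmas A.2 and A.3, and by Markov's and Chebyshev's inequalities, each of the following six bounds fails with probability at most $1/12$:

$$
\|z^0\|\le C\sigma,\qquad
\|w-1\|\le C\sigma,\qquad
\|\zeta\|\le C\sigma\sqrt\delta,\qquad
\|z^2/w\|\le C\delta^2,
$$

$$
G_S(h)\ge\omega\delta^2-C\delta/\sqrt n,\qquad
Z(S)\le Ca^2\Lambda^{-1/3}\sigma^2 .
$$

By $(\star)$, we can fix a sample for which all six hold and a good $\hat h$ exists.

*Using calibration.* Put

$$
T=\{x\in S:|\hat h(x)|\le2\delta\},\qquad
t=\frac{\langle1_T\,g\hat h\rangle_S}{\delta},\qquad
b=\langle1_T\hat h^2\rangle_S .
$$

Apply (1) with $\phi(v)=\mathrm{sign}(v)1\{|v|>2\delta\}$, and then with $\phi(v)=v1\{|v|\le2\delta\}/(2\delta)$. This yields

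$$
|S\setminus T|\le(\gamma/\delta)|S|,\qquad
|b-t\delta^2|\le2\delta\gamma. \tag{6}
$$

*Using optimality.* We have $G_S(h)\le G_T(\hat h)+G_{S\setminus T}(\hat h)+\gamma^2$. Apply (3) on $T$ and (4) on $S\setminus T$, and divide by $\delta^2$:

$$
\omega\le2t+\frac{G_T^0(\hat h)}{\delta^2}
+C\left(\frac\sigma{\sqrt\delta}+\sqrt{\frac\gamma\delta}
+\frac{\gamma^2}{\delta^2}+\frac{\sigma}{\delta\sqrt N}\right).
$$

By (2) and $\delta\ge\sigma/2$, this simplifies to

$$
\omega\le2t+G_T^0(\hat h)/\delta^2+C\Lambda^{-1/2}\sqrt{\sigma/\delta}. \tag{7}
$$

We bound $G_T^0(\hat h)$ in two ways. First, Cauchy–Schwarz and (6) give

$$
G_T^0(\hat h)\le4\delta\|z^0\|-b+4\delta^2\|w-1\|\le-t\delta^2+C\delta\sigma .
$$

Together with (7), this implies

$$
t\ge\omega-C\sqrt{\sigma/\delta}. \tag{8}
$$

Second, suppose that $2\delta\le a\sigma$. Since $\gamma/\delta\le\beta$, we have $G_T^0(\hat h)\le Z(S)$. Then (7) implies

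$$
t\ge\omega/2-Ca^2\Lambda^{-1/3}. \tag{9}
$$

*Passing to the next scale.* Let $\delta'=(1-\kappa)\delta=\delta_{j-1}$. On $T$ we have $|\hat h|\le2\delta\le3\delta'$. By (6),

$$
\frac{\langle1_T(2\delta'g\hat h-\hat h^2)\rangle_S}{\delta'^2}
\ge\theta t-\frac{4\gamma}\delta,
\qquad
\theta=\frac{1-2\kappa}{(1-\kappa)^2}=1-\frac{\kappa^2}{(1-\kappa)^2}.
$$

Here $\max\{8/9,\,1-2\kappa^2\}\le\theta\le1$. In case (a), the right-hand side is at least $\omega'$ by (5) and (8). In case (b), the same follows from (9). The left-hand side is thus positive, so averaging over $T$ instead of $S$ can only increase it. ∎

### A.4 Proof of Theorem 2.1

Choose a universal $j_0$ with $\sum_{j>j_0}C_1/j^2\le1/4$. Put $a=3\delta_{j_0}/\sigma$ and $\omega_*=4^{-j_0-1}$. Neither depends on $\Lambda$. Take $\Lambda$ large enough that $C_2a^2\Lambda^{-1/3}\le\omega_*/6$.

Fix $g$ and start from the fit in Lemma A.4. Apply Lemma A.5(a) while $j>j_0$. The quality stays at least $1/4$ during these steps. Then apply Lemma A.5(b) for the remaining steps, each of which retains at least a quarter of the quality.

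We obtain a fit $(S_g,h_g)$ at scale $\delta_0=\sigma/2$ with quality $\omega_*$. By (5), $|S_g|\ge(1-\beta)N$. Fix one such fit for every $g$.

Now draw a fresh sample from $\mathcal D(S_*,0)$, and let $g(x)$ be the sign of $z(x)$, using a fair coin when $z(x)=0$. Flipping all labels at any one point preserves the law of the sample. Hence $g$ is independent of $(w,|z|)$.

At each point, $\mathbb Ez^2=\sigma^2$ and $\mathbb Ez^4\le3\sigma^4+\sigma^6\le4\sigma^4$. Hölder's inequality gives

$$
\rho:=\mathbb E|z(x)|\ge\frac{(\mathbb Ez^2)^{3/2}}{(\mathbb Ez^4)^{1/2}}\ge\frac\sigma2=\delta_0 .
$$

A fit of positive quality has $\langle gh_g\rangle_{S_g}\ge0$. Therefore

$$
\mathbb E\bigl[G^0_{S_g}(h_g)\mid g\bigr]
=\frac{|S_g|}N\,\langle2\rho gh_g-h_g^2\rangle_{S_g}
\ge\frac{\omega_*\sigma^2}8 .
$$

The pair $(S_g,h_g)$ is allowed in the definition of $Z(S_*)$. So Lemma A.3 gives $\omega_*/8\le Ca^2\Lambda^{-1/3}$, which is false for large $\Lambda$. This contradicts $(\star)$. ∎

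### A.5 Proof of Lemma 2.2

It suffices to find at most $d$ sign functions on an abstract set that satisfy the inequality in Definition 2. Such functions separate points, as one sees from $r=1_x-1_{x'}$. They therefore embed the set in $\{0,1\}^d$, after padding with constant coordinates.

Let $B$ be the largest power of two with $B\le\min\{d,1/(768\epsilon^2)\}$.

For the first claim, use the $B$ rows of a Hadamard matrix on $B$ points. By Parseval's identity, some row $u$ has $|\langle ru\rangle|\ge\|r\|/\sqrt B\ge16\epsilon\langle|r|\rangle$.

For the second claim, take one output bit of each polynomial of degree at most three over the field with $B$ elements. This gives a four-wise independent family of $B^4$ sign functions on $B$ points. For a uniform member $u$, the variable $\langle ru\rangle$ has second moment $\|r\|^2/B$ and fourth moment at most $3\|r\|^4/B^2$. By Hölder's inequality,

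$$
\mathbb E|\langle ru\rangle|\ge\|r\|/\sqrt{3B}\ge16\epsilon\langle|r|\rangle. \tag{10}
$$

Take $q=\lfloor\log_2(d/B^4)\rfloor$ disjoint copies of the $B$ points. Each attribute applies the same $u$ to all copies and multiplies each copy by its own sign. This uses $2^qB^4\le d$ attributes.

Given $r$, average (10) over the copies and choose a $u$ that attains at least the mean. Then choose the signs so that every copy contributes a nonnegative amount. This proves the inequality in Definition 2 on $qB$ points. When $d\ge\epsilon^{-9}$, we have $q\ge\frac19\log_2d$ and $B=\Omega(\epsilon^{-2})$. ∎

## B Proof of Theorem 2.4

Notation in this appendix is independent of Appendix A.

A miscalibrated score can be improved by a simple correction (Hébert-Johnson et al., 2018). We build a class in which every correction can be applied outside a set of small probability. On that set, the score forgets part of its history of corrections.

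Random checks on the history decide which points forget, in the spirit of tree codes (Schulman, 1996). Any large set of points can then remember only a few histories in common, which keeps the class learnable. The covering of intervals in Lemma B.2 borrows an idea from range queries (Yao, 1982; Alon and Schieber, 1987).

### B.1 Construction

Let $m=\lceil2/\epsilon\rceil$, $V=\{0,1/m,\dots,1\}$, $K=2m^2$ and $M=2Kd$. Let $P=2^{J+1}$ be the least power of two with $P\ge2M+5$.

**Corrections.** Let $\mathcal U$ consist of the functions $u(v,x)=\xi(v,A_i(x))$, where $i\le d$ and $\xi:V\times\{0,1\}\to\{\pm1\}$. Then $|\mathcal U|\le d\,4^{m+1}$, and every $V$-valued score satisfies

$$
\mathbf{cal}_f=\max_{u\in\mathcal U}\mathbb E[(Y-f(X))\,u(f(X),X)]. \tag{11}
$$

A *correction* $(u,\lambda)\in\mathcal U\times V$ sends the value $v$ at $x$ to $v+\lambda u(v,x)$, clipped to $[0,1]$. A *letter* is a correction together with a color in $[K]$. Let $\Sigma$ be the set of letters. We refer to the positions in a word as times $1,2,\dots$.

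**Windows.** For each level $j\in[J]$, put $i=\lfloor\log_2j\rfloor$ and

$$
\ell_j=2^{j+1},\qquad s_j=2^{2i+1},\qquad r_j=2^i\bigl(2(j-2^i)+1\bigr).
$$

Then $1\le r_j<s_j$. Moreover, $s_j$ divides $\ell_j$, $P$, and every $s_{j'}$ with $j'>j$.

A *level-$j$ window* is an interval of times $(b-\ell_j,b]$ with $b\ge\ell_j$ and $s_j\mid b$. It is *checked* at time $b+r_j$.

At most one window is checked at any time. Indeed, the largest power of two dividing $b+r_j$ is $2^i$. The residue of $b+r_j$ modulo $2^{2i+1}$ then determines $j$, and hence $b$.

**Checks.** A *record* is a triple $(j,\,b\bmod P,\,\alpha)$ with $s_j\mid b$ and $\alpha\in\Sigma^{\ell_j}$. In a given word, each window has a record, in which $\alpha$ lists the letters of the window.

Fix a coloring $\chi$ that assigns a color in $[K]$ to every pair of a point and a record. We choose $\chi$ in Lemma B.1. A point $x$ *fails* a window if $\chi(x,\text{record})$ equals the color of the letter at the window's check time.

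**Scores.** Let $w$ be a word of length $t$. Among the windows checked by time $t$ that $x$ fails, let $a_w(x)$ be the largest starting time $b-\ell_j+1$. Put $a_w(x)=0$ if there are none.

Define $f_w(x)$ by starting from $0$ and applying the corrections at times $a_w(x)+1,\dots,t$. Our class is

$$
\mathcal F=\{f_w:w\in\Sigma^*\}\subseteq V^{\mathcal X}.
$$

### B.2 Proof of part (a)

Fix a distribution and a score $f=f_w$, where $w$ has length $t$. Let $u$ attain the maximum in (11), and let $\lambda\in V$ be nearest to $\mathbf{cal}_f$. Clipping cannot increase the loss, so the corrected score $\tilde f$ satisfies

$$
\mathcal L(\tilde f)\le\mathcal L(f)-2\lambda\,\mathbf{cal}_f+\lambda^2
\le\mathcal L(f)-\mathbf{cal}_f^2+\frac1{4m^2}.
$$

Append this correction to $w$, with a color chosen as follows. If a window is checked at time $t+1$, its record is already determined by $w$. The coloring splits $\mathcal X$ into $K$ parts for that record, and we choose a color whose part has probability at most $1/K$. If no window is checked, any color will do.

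The new member of $\mathcal F$ agrees with $\tilde f$ outside the chosen part. Hence

$$
\min_{\mathcal F}\mathcal L\le\mathcal L(f)-\mathbf{cal}_f^2+\frac1{4m^2}+\frac1K
\le\mathcal L(f)-\mathbf{cal}_f^2+\frac{\epsilon^2}4. \qquad ∎
$$

### B.3 Counting histories

For $S\subseteq\mathcal X$, call a record *$S$-open* if some color is not assigned to any point of $S$ for that record. We define *$S$-admissible* records recursively. A level-one record is admissible if it is open. A record of higher level is admissible if it is open and its two halves, which are records of the preceding level, are admissible.

Set $R=P|\Sigma|^4+M^2$ and $k=\lceil2K\ln(KR)\rceil$. Then $k=O(m^2(\log d+m))$.

**Lemma B.1.** *There is a coloring for which every set $S$ of $k$ points has fewer than $M$ admissible records.*

*Proof.* Choose all colors independently and uniformly, and fix $S$. Distinct records are open independently, each with probability at most $Ke^{-k/K}$.

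Suppose there are at least $M$ admissible records. List them in order of level and keep the first $M$. Each entry is either one of at most $P|\Sigma|^4$ level-one records, or is determined by an ordered pair of earlier entries. So there are at most $R^M$ possible lists.

A union bound over lists and over the sets $S$ bounds the failure probability by

$$
2^{dk}\bigl(RKe^{-k/K}\bigr)^M\le2^{dk}e^{-kM/(2K)}=(2/e)^{dk}<1. \qquad ∎
$$

Fix this coloring. A *segment* consists of the letters in an interval $(a,t]$, together with $a\bmod P$. It is *$S$-safe* if no point of $S$ fails any window that lies in $(a,t]$ and is checked by time $t$. By periodicity, this depends only on the segment.

**Lemma B.2.** *Every set $S$ of $k$ points has at most*

$$
Q=P^2\,|\Sigma|^{96}\,M^{O(\log^*P)}
$$

*safe segments.*

*Proof.* Consider a safe segment of length $L=t-a$. Call a level-$j$ window $(b-\ell_j,b]$ *settled* if $a+\ell_j\le b\le t-s_j$. A settled window has been checked, so its record is open. If $j>1$, its halves are also settled. By induction on the level, every settled window has an admissible record.

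If $L\ge2M+5$, there are $M$ settled level-one windows with consecutive even endpoints. These endpoints are distinct modulo $P$, which contradicts Lemma B.1. Thus $L<P$.

We claim that $O(\log^*P)$ settled windows cover all but $96$ times of the segment. This is trivial if $L<8$. Otherwise, let $j$ be the largest level with $\ell_j+2s_j\le L$. Then $j<J$ and $L<6\ell_j$. So six settled level-$j$ windows cover $(a+s_j,\,t-2s_j]$.

If $j\ge6$, put $j'=2\lfloor\log_2j\rfloor+1$. Then $j'<j$ and $\ell_{j'}=2s_j$. The leftmost settled level-$j'$ window contains $(a+s_{j'},\,a+\ell_{j'}]$. The rightmost contains $(t-\ell_{j'},\,t-2s_{j'}]$. Adding these two windows extends the cover to $(a+s_{j'},\,t-2s_{j'}]$.

After $O(\log^*P)$ repetitions, the level is at most $5$. At most $3s_5=96$ times then remain uncovered, which proves the claim.

The positions of the covering windows depend only on $a\bmod P$ and $L$. A safe segment is therefore determined by these two numbers, one admissible record for each covering window, and at most $96$ further letters. ∎

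### B.4 Proof of part (b)

The *pseudo-dimension* of a real-valued class is the largest number of points on which, for some fixed thresholds, the class realizes every above/below pattern. We use the following standard fact (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). For a class of $[-1,1]$-valued functions with pseudo-dimension at most $p$, where $p\ge1$, the expected largest deviation between sample and population means is $O(\sqrt{p/n})$.

We apply it to the functions

$$
(x,y)\mapsto(y-f(x))\,u(f(x),x),\qquad f\in\mathcal F,\ u\in\mathcal U.
$$

At least half of any shattered set shares one label. It thus suffices to bound the number $q\ge k$ of distinct points that can be shattered with a common label.

Given a word $w$ of length $t$, let $S$ consist of $k$ of these points with the smallest values of $a_w$. Let $a=\max_{x\in S}a_w(x)$. The segment on $(a,t]$ is $S$-safe.

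Every other point $x$ has $a_w(x)\ge a$. For such a point, the checks inside the segment determine $a_w(x)-a$, so the segment determines $f_w(x)$. The points of $S$ contribute at most $2^k$ above/below patterns. Consequently,

$$
2^q\le|\mathcal U|\binom qk Q\,2^k\le|\mathcal U|\,Q\,(2eq/k)^k .
$$

This gives $q=O(k+\log Q+\log|\mathcal U|)$. The pseudo-dimension is therefore at most

$$
p=O\bigl(\epsilon^{-2}\log d+\epsilon^{-3}+\log d\,\log^*d\bigr).
$$

For $n\ge Cp/\epsilon^2$, Markov's inequality shows that all the deviations are at most $\epsilon/2$ with probability at least $2/3$. Part (a), applied to the empirical distribution, shows that every ERM has empirical calibration gap at most $\epsilon/2$. By (11), its population gap is at most $\epsilon$. ∎

## C Proof of Proposition 2.6

Following Noarov and Roth (2026), we combine confidence intervals, online learning and rounding. Define $V$ and $\mathcal U$ as in Appendix B, now with $m=\lceil C/\epsilon\rceil$. Write $\mu(x)=\Pr[X=x]$ and $\eta(x)=\mathbb E[Y\mid X=x]$. We use two independent samples of size $n$.

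**Confidence intervals.** Suppose $x$ appears $n_x$ times in the first sample, with mean label $\bar Y_x$. Put $r_x=\min\{1,\sqrt{\ln(2m)/n_x}\}$. If $n_x=0$, put $\bar Y_x=1/2$ and $r_x=1$. Let $I_x$ be the smallest interval with endpoints in $V$ that contains $[\bar Y_x-r_x,\bar Y_x+r_x]\cap[0,1]$.

Call $x$ *bad* if $|\eta(x)-\bar Y_x|>r_x$. By Hoeffding's inequality, the mass $\pi$ of the bad points satisfies $\mathbb E\pi\le1/m$. Since $\mathbb E[1/(n_x+1)]\le1/(n\mu(x))$, we also have

$$
\mathbb E\sum_x\mu(x)^2r_x^2\le\frac{2\ln(2m)}n. \tag{12}
$$

**Online learning.** Run exponential weights over $\mathcal U$ on the second sample. Let $\bar u_t$ be the weighted average of the tests before round $t$. For each $x$, choose a distribution $D_t(x)$ on $V\cap I_x$ as follows.

- If $\bar u_t(\cdot,x)\le0$ at the left endpoint, use that endpoint.
- Otherwise, if $\bar u_t(\cdot,x)\ge0$ at the right endpoint, use that endpoint.
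- Otherwise, mix two adjacent grid points so that $\bar u_t(\cdot,x)$ has mean zero.

Unless $x$ is bad, each case gives $\mathbb E_{v\sim D_t(x)}[(\eta(x)-v)\bar u_t(v,x)]\le1/m$.

In round $t$, give test $u$ the reward $\mathbb E_{v\sim D_t(X_t)}[(Y_t-v)u(v,X_t)]$. Exponential weights has regret $O(\sqrt{n\log|\mathcal U|})$. Combining this with Azuma's inequality, the average $D=\frac1n\sum_tD_t$ satisfies

$$
\mathbb E\max_{u\in\mathcal U}\sum_x\mu(x)\,
\mathbb E_{v\sim D(x)}[(\eta(x)-v)u(v,x)]
\le\frac2m+O\Bigl(\sqrt{\log|\mathcal U|/n}\Bigr).
$$

**Rounding.** Draw $f(x)\sim D(x)$ once for each $x$, independently. Clipping $\eta(x)-v$ to $[-2r_x,2r_x]$ changes the value of any test by at most $1/m+\pi$, both for $f$ and for $D$.

After clipping, the value of a test at $f$ is a sum of independent terms bounded in absolute value by $2\mu(x)r_x$. Its mean is the corresponding value at $D$. Hoeffding's inequality, (11) and (12) now give

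$$
\mathbb E\,\mathbf{cal}_f=O\left(\frac1m+\sqrt{\frac{(\log d+m)\log(2m)}n}\right).
$$

Markov's inequality completes the proof. ∎
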